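\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assu}[theorem]{Assumption}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}

\newcommand{\SD}{\mathrm{SD}}
\newcommand{\Xs}{X^\star}
\newcommand{\Us}{U^\star}
\newcommand{\xs}{x^\star}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Grad}{\mathrm{GradU}}
\newcommand{\trunc}{\mathrm{trunc}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Uniform Subspace Recovery in Low Rank Column-wise Sensing: The Price Is a Factor of $r$}
\author{Claude}
\date{Autonomous unpublished manuscript}
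\maketitle

\begin{abstract}
Exact recovery guarantees for low rank column-wise sensing fix the unknown $n\times q$ rank-$r$ matrix before the sketching matrices are drawn. This note determines what it costs for one set of sketching matrices to reveal the column space of every incoherent matrix. In the undersampled regime the answer is order $nr^2$ samples, although a column space has fewer than $nr$ parameters. No design succeeds with fewer. A variant of Alternating Gradient Descent and Minimization (AltGDmin) attains the bound with Gaussian sketches, including its dependence on incoherence and condition number. For complex matrices we also find the exact threshold, and attain it in polynomial time with explicit Fourier sketches.
\end{abstract}

\section{Introduction}
In low rank column-wise sensing (LRCS), each column of a low rank matrix is observed through its own sketching matrix. The AltGDmin algorithm of Nayer and Vaswani \cite{nv} solves this problem from order $(n+q)r^2\log(1/\epsilon)$ samples. Vaswani \cite{simple} then showed that order $(n+q)r$ samples are enough for each iteration, and also for estimating the column space to a small constant angle.

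These statements hold for each fixed matrix. We ask what happens when the same sketches must serve all matrices, as when they are generated once, made public and reused. In ordinary matrix sensing, such uniformity costs a constant factor \cite{cp,xu}. We show that in LRCS it costs a factor of $r$, even if only the column space is wanted. We give a lower bound for all designs, and two algorithms that match it.

\section{Problem statement, notation, and algorithm}
\subsection{Problem statement and assumption and notation}
An $n\times q$ matrix $\Xs=[\xs_1,\dots,\xs_q]$ of rank $r$ is observed through
\[
y_k=A_k\xs_k,\qquad k\in[q]:=\{1,\dots,q\},
\]
where each $A_k$ is a known $m\times n$ matrix and $m<n$. We call $(A_1,\dots,A_q)$ the \emph{design}. In the \emph{Gaussian design}, all entries are independent $N(0,1/m)$. This is the model of \cite{simple}, rescaled. Let $\Us$ be an orthonormal basis matrix for the column space of $\Xs$, and let $\smax,\smin$ be the first and the $r$-th singular values of $\Xs$.

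\begin{assu}[Incoherence and conditioning]\label{assu}
For given $\mu,\kappa\ge1$, we have $\smax/\smin\le\kappa$ and
\[
\|\xs_k\|\le\alpha:=\mu\smax\sqrt{r/q}\quad\text{for all }k\in[q].
\]
\end{assu}

Let $\cX(\mu,\kappa)$ be the set of real rank-$r$ matrices that satisfy this assumption. A guarantee is \emph{uniform} if it holds, for one design, for all members of the class at once.

Uniform recovery of all columns is impossible. To see this, take $r$ groups of at most $(n-1)/m$ indices each. The $A_k$ in a group have a common null vector. If the column space contains these $r$ vectors, then each column in a group can be moved along its null vector without changing the data. Thus order $\min(q,nr/m)$ columns can be undetermined. Our goal is therefore to recover the column space, and all columns except for this many.

\subsubsection{Notation}
The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the Moore--Penrose inverse $M^\dagger$. Also $a_+=\max(a,0)$. For $n\times r$ matrices with orthonormal columns,
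\begin{align*}
\SD_2(U_1,U_2)&:=\|(I-U_1U_1^\top)U_2\|,\\
\SD_F(U_1,U_2)&:=\|(I-U_1U_1^\top)U_2\|_F .
\end{align*}
Both are metrics on $r$-dimensional subspaces, and they are at most $1$ and $\sqrt r$ respectively. Positive numerical constants $c,C$ may change between occurrences. Two ratios appear throughout:
\[
h:=\frac{q}{\mu^2\kappa^2r},\qquad
\rho:=\frac{nr}{mh}=\frac{\mu^2\kappa^2nr^2}{mq}.
\]

\subsection{AltGDmin and the variant that we analyze}
AltGDmin \cite{nv} writes the estimate as $UB$ and reduces $\sum_k\|y_k-A_kUb_k\|^2$. It alternates least squares (LS) for the columns $b_k$ of $B$ with one gradient descent (GD) step for $U$, followed by orthonormalization. Closely related methods appear in \cite{collins,thek}.

Let $\trunc(v,a)$ equal $v$ if $\|v\|\le a$, and $0$ otherwise. Let $\clip(v,a)$ be the projection of $v$ onto the ball of radius $a$. Algorithm \ref{alg} differs from the one in \cite{simple} in three ways.
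\begin{enumerate}
\item All steps use the same data. Sample splitting would give no independence here, since $\Xs$ may depend on every batch.
\item A column whose LS solution is too long is left out of that iteration's gradient.
\item The truncated spectral step truncates whole columns, and it is repeated on the residual. This is a form of singular value projection \cite{svp}.
\end{enumerate}
As in \cite{simple}, the parameters are set using $r,\mu,\kappa$ and $\smax$.

\begin{algorithm}[t]
\caption{AltGDmin with column truncation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $y_k,A_k$, $k\in[q]$
\State \textbf{Initialization:} $x_k\gets0$ for all $k$
\For{$j=1$ \textbf{to} $J$}
\State $z_k\gets x_k+A_k^\top\trunc(y_k-A_kx_k,3\alpha)$ for all $k$
\State $U_0\gets$ top $r$ left singular vectors of $[z_1,\dots,z_q]$
\State $x_k\gets\clip(U_0U_0^\top z_k,\alpha)$ for all $k$
\EndFor
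\State \textbf{GDmin iterations:}
\For{$t=0$ \textbf{to} $T-1$}
\State $b_k\gets\trunc((A_kU_t)^\dagger y_k,2\alpha)$ for all $k$
\State $\Grad\gets\sum_kA_k^\top(A_kU_tb_k-y_k)b_k^\top$
\State $U_{t+1}\gets$ Q factor in the QR of $U_t-\eta\,\Grad$
\EndFor
\State \textbf{Output:} $U_T$ and $\hat x_k=U_T(A_kU_T)^\dagger y_k$, $k\in[q]$
\end{algorithmic}
\end{algorithm}

\section{New Guarantees}
The first result shows that, once $\rho$ is large, every design confuses column spaces that are as far apart as possible in $\SD_2$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\mu,\kappa\ge2$, $2\le r\le\min(n/2,q)$ and $m\le n/12$. Let $d$ be an integer with
\[
1\le d\le\min(r/2,\ \rho/432).
\]
For every real design, there are $X^+,X^-\in\cX(\mu,\kappa)$ with the same measurements and the same singular values, whose column spaces satisfy
\[
\SD_2(U^+,U^-)=1,\qquad \SD_F(U^+,U^-)=\sqrt d .
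\]
In particular, such a pair exists if $mq\le\mu^2\kappa^2nr^2/432$.
\end{theorem}

\begin{theorem}[Uniform guarantee for AltGDmin]\label{thm:upper}
Let $0<\epsilon<1$. Set $\eta=0.4/\smax^2$, $J=\lceil\log_{20}(200\kappa\sqrt r)\rceil$ and $T=\lceil4\kappa^2\log(1/\epsilon)\rceil$. Suppose that the design is Gaussian and $m\ge C(r+\log(\mu\kappa))$. With probability at least $1-e^{-nr}$, the following hold simultaneously for all $\Xs\in\cX(\mu,\kappa)$.
\begin{enumerate}
\item $\SD_F(U_0,\Us)\le C\sqrt\rho+0.01$.
\item If
\[
mq\ge C\mu^2\kappa^2nr^2,
\]
then $\SD_F(U_T,\Us)\le\epsilon$. Moreover, $\|\hat x_k-\xs_k\|\le\epsilon\|\xs_k\|$ for all but $C(nr/m+qe^{-cm})$ indices $k$.
\end{enumerate}
A GDmin iteration takes time $O(mqnr)$. If the columns are distributed over nodes, each node sends $nr$ scalars per GDmin iteration.
\end{theorem}

An exact threshold is available for a larger class that involves no norms. Let $\cB(\nu)$ be the set of complex $n\times q$ matrices of rank $r$ that have $\nu$ disjoint sets of $r$ linearly independent columns. Define the \emph{Fourier design} by $\gamma=\exp(2\pi\sqrt{-1}/(mq))$ and
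\[
(A_k)_{ij}=\gamma^{((k-1)m+i)j},\qquad 0\le i<m,\quad 0\le j<n .
\]
Thus column $k$ is observed on the $k$-th block of $m$ consecutive frequencies of its zero-padded Fourier transform.

\begin{theorem}[Exact threshold]\label{thm:exact}
Let $1\le\nu\le q/r$ and $4(r+1)\le m<n$. Consider the condition
\begin{equation}\label{eq:thr}
\nu(m-r)>(r+1)(n-r-1).
\end{equation}
\begin{enumerate}
\item If \eqref{eq:thr} fails, then, for every complex design, two members of $\cB(\nu)$ with different column spaces have the same measurements.
\item If \eqref{eq:thr} holds, then, for the Fourier design, a deterministic decoder returns the column space of every $\Xs\in\cB(\nu)$. It also returns all but at most $r(n-r)/(m-r+1)$ columns.
\item If $\nu(m-3r+2)>2(n-1)$, then, for the Fourier design and every $\Xs\in\cB(\nu)$, a deterministic decoder returns a subspace of dimension at most $2r-1$ that contains the column space.
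\end{enumerate}
Both decoders only solve linear systems of size polynomial in $n$ and $q$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:lower} is proved in Section \ref{sec:lower}. The two ingredients of Theorem \ref{thm:upper} are obtained in Sections \ref{sec:gd} and \ref{sec:init}, and Appendix \ref{app:main} combines them. Theorem \ref{thm:exact} is proved in Section \ref{sec:exact}.
\end{proof}

\subsection{Discussion}
Under Assumption \ref{assu}, one direction of the column space may be present in only about $h$ columns. A column space chosen after the design can spoil about $nr/m$ columns, and it can place all of them among those $h$. The ratio of these two numbers is $\rho$, and each of them contributes one factor of $r$.

The first two theorems determine the best uniform error. Let $\mathcal E$ be the infimum, over real designs and over estimators that are told $\smax$, of the largest $\SD_F^2$ error on $\cX(\mu,\kappa)$. Suppose that $\mu,\kappa\ge2$, $2\le r\le q$ and $C(r+\log(\mu\kappa))\le m\le n/12$. An estimator errs by at least $\sqrt d/2$ on one of $X^\pm$. Hence
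\[
\begin{cases}
\mathcal E=0 & \text{if }\rho\le c,\\
c\min(r,\rho)\le\mathcal E\le C\min(r,\rho) & \text{if }\rho\ge432 .
\end{cases}
\]
If $q\le nr$, the requirement $m\ge C(r+\log(\mu\kappa))$ already follows from $\rho\le c$.

For a fixed $\Xs$, \cite[Thm.~3.1]{simple} needs $mq\ge C\kappa^4\mu^2(n+q)r(\kappa^4r+\log(1/\epsilon))$. The later analysis in \cite{noisy} also has a term $\kappa^8\mu^2nr^2$. Theorem \ref{thm:upper} recovers the column space under a weaker condition, and does so for all $\Xs$. Estimation rates that are linear in $r$ are known for the noisy multi-task form of the problem \cite{niu,ding}. These either fix $\Xs$ in advance or need $m\ge n$. By Theorem \ref{thm:lower}, no improvement in the fixed-matrix sample complexity can carry over to uniform recovery of the column space. For example, let $q=n$, $\mu=\kappa=2$ and $Cr\le m\le\min(r^2/27,n/12)$. Then \cite[Thm.~5.7]{simple} gives $\SD_2\le0.02$ with high probability for each fixed matrix. Yet every design has an indistinguishable pair with $\SD_2=1$.

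The closest uniform result that we know of is due to Lee, Srinivasa, Junge and Romberg \cite[Thm.~1.2]{lee}. Without noise, their convex program has squared Frobenius error at most
\[
Cq\alpha^2\sqrt{r(n+q)\log^4(n+q)/(mq)} .
\]
It allows noise and approximate low rank, but it does not give exact recovery. For rank-$r$ matrices, Theorem \ref{thm:init} below, with $J$ large, improves this bound to $Cq\alpha^2(nr/(mq)+e^{-cm})$.

Parts 2 and 3 of Theorem \ref{thm:exact} cover Assumption \ref{assu}, because $\cX(\mu,\kappa)\subset\cB(\lfloor h\rfloor)$ for $h\ge1$. Indeed, consider a subspace of codimension $d$ in the column space. The squared distances of the columns from it sum to at least $d\smin^2$, so at least $d\smin^2/\alpha^2\ge dh$ columns lie outside it. Edmonds' base packing theorem \cite{edmonds} says that $\nu$ disjoint bases exist if every such count is at least $d\nu$.

When $q=r\nu$, counting parameters asks only for $\nu(m-r)\ge n-r$. So \eqref{eq:thr} shows that uniformity multiplies $m-r$ by almost exactly $r+1$ when $n\gg r$. Part 3 shows that one round of adaptivity removes this factor. Order $\mu^2\kappa^2nr+qr$ samples give a subspace of dimension less than $2r$ that contains all columns. Measuring each column in a basis of that subspace then recovers all of $\Xs$.

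Several of our tools come from coding theory. Definition \ref{def} is a quantitative form of the subspace designs of Guruswami and Xing \cite{gx}; robust versions are also studied in \cite{apers}. Lemma \ref{lem:wr} is due to Guruswami and Kopparty \cite{gk}. Its sharp form, and its optimality via Schubert varieties, are in \cite{bcdz}. Our decoder adapts the interpolation method of Guruswami and Wang \cite{gw} to data in which each block comes from a different polynomial. Forbes and Shpilka \cite{fs} gave deterministic low rank recovery from measurements that mix the columns.

All our results concern noise-free data. The decoders of Theorem \ref{thm:exact} assume exact arithmetic, and we make no claim about their conditioning.

\section{Proof: Lower bound}\label{sec:lower}
The idea is to hide one direction $v$ from many groups of columns at once. For each group, a short correction turns $v$ into a common null vector. We put these corrections into the part of the column space that $X^+$ and $X^-$ share.

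\subsection{Definitions and preliminaries}
Let
\[
p=\lceil6h\rceil,\qquad \ell=\lfloor q/r\rfloor,\qquad s=\lfloor r/d\rfloor-1 .
\]
We have $\ell\ge q/(2r)$. Since $\mu,\kappa\ge2$, we also have $6h\le3q/(8r)$, and so $p\le\ell$. Since $r/d\ge2$, we have $s\ge\max(1,r/(3d))$.

Pick disjoint sets $S_1,\dots,S_d\subset[q]$ of size $p$. Split each into at most $s$ groups of size at most
\[
\lceil p/s\rceil=\lceil6h/s\rceil\le\max(1,36hd/r).
\]
Because $mh/r=n/\rho$, the matrices $A_k$ in one group have at most
\begin{equation}\label{eq:rows}
\max(m,36dn/\rho)\le n/12
\end{equation}
rows in total.

\subsection{Choosing the hidden directions}
For $i=1,\dots,d$ in turn, we construct a unit vector $v_i$ and vectors $u_k$, $k\in S_i$, that take at most $s$ different values. Let $E$ be the orthogonal complement of all vectors built at earlier stages. Since $d(s+1)\le r$, we have $\dim E\ge n-r\ge n/2$.

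For $k\in S_i$, let $\Pi_k$ be the orthogonal projector onto the subspace of $E$ that is annihilated by all matrices in the group of $k$. By \eqref{eq:rows}, its trace is at least $\frac56\dim E$. The same is then true of $\frac1p\sum_{k\in S_i}\Pi_k$. Let $v_i\in E$ be a top unit eigenvector of this average. The numbers $a_k:=v_i^\top\Pi_kv_i\in[0,1]$ have mean at least $5/6$ over $S_i$. By Cauchy--Schwarz,
\begin{equation}\label{eq:a}
\sum_{k\in S_i}a_k^2\ \ge\ \frac56\sum_{k\in S_i}a_k\ \ge\ \frac{25}{36}\,p .
\end{equation}
Define $u_k:=\Pi_kv_i-a_kv_i$. It depends only on the group of $k$, lies in $E$, and is orthogonal to $v_i$. Also $\|u_k\|^2=a_k-a_k^2$.

Vectors from different stages are orthogonal. The $u_k$ span at most $ds\le r-d$ dimensions. Choose a subspace $F$ of dimension $r-d$ that contains every $u_k$ and is orthogonal to every $v_i$. Finally, choose orthonormal $w_1,\dots,w_d$ that are orthogonal to $F$ and to every $v_i$. This is possible because $r+d\le n$.

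\subsection{The two matrices}
Let $\tau_i^2=2/(\kappa^2\sum_{k\in S_i}a_k^2)$. For $k\in S_i$, set
\[
x_k^\pm=\tau_i(a_kw_i\pm\Pi_kv_i)=\tau_ia_k(w_i\pm v_i)\pm\tau_iu_k .
\]
At least $q-d\ell\ge(r-d)\ell$ indices remain. In both matrices, fill them with $\ell$ copies of each vector of an orthonormal basis of $F$, divided by $\sqrt\ell$, and then with zeros.

For $k\in S_i$, the difference $x_k^+-x_k^-=2\tau_i\Pi_kv_i$ lies in $\ker A_k$. Hence the measurements agree. To obtain $X^-$ from $X^+$, apply the reflection that negates $F$ and all the $v_i$, and then negate the filler columns. Hence the singular values and the column norms also agree.

\subsection{Verifying Assumption \ref{assu}}
Write $X^+=Y+N$, where $N$ has columns $\tau_iu_k$ for $k\in S_i$ and is zero elsewhere. With $P_F$ the projector onto $F$,
\[
YY^\top=P_F+\frac2{\kappa^2}\sum_{i=1}^d(w_i+v_i)(w_i+v_i)^\top .
\]
So $Y$ has $r-d$ singular values equal to $1$ and $d$ equal to $2/\kappa\le1$. The blocks of $N$ use disjoint columns and have orthogonal ranges. By \eqref{eq:a},
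\[
\|N\|^2\le\max_i\tau_i^2\sum_{k\in S_i}(a_k-a_k^2)\le\frac2{5\kappa^2}\le\Big(\frac2{3\kappa}\Big)^2 .
\]
Weyl's inequality gives $\sigma_r(X^+)\ge4/(3\kappa)$ and $\sigma_1(X^+)\le4/3$. Their ratio is at most $\kappa$. The filler columns alone show that $\sigma_1(X^+)\ge1$.

A filler column has squared norm at most $1/\ell\le2r/q\le\mu^2r/q$. For $k\in S_i$, \eqref{eq:a} gives
\[
\|x_k^+\|^2=\tau_i^2(a_k^2+a_k)\le2\tau_i^2\le\frac{6}{\kappa^2p}\le\frac1{\kappa^2h}=\frac{\mu^2r}q .
\]
The columns of $X^\pm$ lie in $F\oplus\mathrm{span}\{w_i\pm v_i\}$, which has dimension $r$. They span it because $\sigma_r>0$. Thus $X^\pm\in\cX(\mu,\kappa)$. Since $w_i+v_i\perp w_j-v_j$ for all $i,j$, exactly $d$ principal angles between the two column spaces equal $\pi/2$, and the others are zero. This proves Theorem \ref{thm:lower}.

\section{Proof: GDmin iterations}\label{sec:gd}
\subsection{Definitions and preliminaries}
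For a nonzero subspace $W\subset\mathbb R^n$, let
\[
\omega_k(W):=\max_{w\in W,\ \|w\|=1}\big|\,\|A_kw\|-1\big| .
\]
Call $k$ \emph{good} for $W$ if $\omega_k(W)\le0.01$, and \emph{bad} otherwise. For a good $k$, with $P_W$ the projector onto $W$,
\begin{equation}\label{eq:good}
\|P_W(A_k^\top A_k-I)P_W\|\le0.0201 .
\end{equation}

\begin{definition}\label{def}
A design is $\theta$-regular if, for every subspace $W$ of dimension at most $3r$,
\[
\sum_{k\text{ bad for }W}(1+\omega_k(W))^2\le\theta .
\]
\end{definition}

In particular, at most $\theta$ indices are bad for any such $W$. Randomness enters our analysis only through the next lemma, which is proved in Appendix \ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
If $m\ge Cr$, then, with probability at least $1-e^{-nr}$, the Gaussian design is $\theta$-regular with $\theta=C(nr/m+qe^{-cm})$.
\end{lemma}

In this section and the next, the design is $\theta$-regular and $\Xs\in\cX(\mu,\kappa)$ is arbitrary. Put
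\[
\beta:=\sqrt{\theta/h},\qquad\text{so that}\qquad\alpha\sqrt\theta\le\beta\smin .
\]
Let $U$ be the current iterate and $\delta:=\SD_F(U,\Us)$. For the rest of this section, assume that $\beta\le10^{-3}$ and $\delta\le0.02$. Unless stated otherwise, the words good and bad and the numbers $\omega_k$ refer to the span $W$ of the columns of $U$ and $\Us$. Define
\begin{align*}
g_k&:=U^\top\xs_k, & G&:=U^\top\Xs,\\
p_k&:=(I-UU^\top)\xs_k, & \Gamma^2&:=\textstyle\sum_k\|p_k\|^2,\\
e_k&:=Ub_k-\xs_k, & P&:=I-\Us{\Us}^\top .
\end{align*}
Then $\|PU\|_F=\delta$ and $e_k=U(b_k-g_k)-p_k$. The vectors $p_k,e_k,Pe_k$ all lie in $W$. Moreover,
\begin{equation}\label{eq:basic}
\begin{gathered}
\|p_k\|\le\delta\|\xs_k\|\le\delta\alpha,\qquad \smin\delta\le\Gamma\le\smax\delta,\\
\theta\alpha^2\delta^2\le\beta^2\Gamma^2 .
\end{gathered}
\end{equation}
The last inequality makes the bad columns negligible, however small $\delta$ becomes.

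\subsection{Minimization step}
Let $K$ be the set of $k$ with $\|(A_kU)^\dagger y_k\|\le2\alpha$. For $k\notin K$ we have $b_k=0$, so
\[
\Grad=\sum_{k\in K}A_k^\top A_ke_kb_k^\top .
\]
Suppose that $k$ is good, and let $\xi=(A_kU)^\dagger y_k-g_k$. The normal equations read $(A_kU)^\top A_k(U\xi-p_k)=0$. Since $U\xi\perp p_k$, \eqref{eq:good} gives
\begin{align*}
0.99^2\|\xi\|^2\le\|A_kU\xi\|^2&=\langle A_kU\xi,A_kp_k\rangle\\
&\le0.0201\|\xi\|\|p_k\| .
\end{align*}
Hence $\|\xi\|\le0.021\|p_k\|$. In particular $\|g_k+\xi\|\le2\alpha$, so $k\in K$. Also $\|e_k\|^2=\|\xi\|^2+\|p_k\|^2$.

Next take any $k\in K$, good or bad. The LS solution fits at least as well as $g_k$, so $\|A_ke_k\|\le\|A_kp_k\|\le(1+\omega_k)\|p_k\|$. Sum the squares over good and bad indices separately, and use \eqref{eq:basic}:
\[
\sum_{k\in K}\|A_ke_k\|^2\le1.01^2\Gamma^2+\theta\alpha^2\delta^2\le1.03\,\Gamma^2 .
\]
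Finally, $\|b_k-g_k\|\le3\alpha$ for every $k$. Therefore
\[
\|B\|\le\|G\|+0.021\,\Gamma+3\alpha\sqrt\theta\le1.004\,\smax .
\]
We collect these bounds.

\begin{lemma}\label{lem:min}
If $\beta\le10^{-3}$ and $\delta\le0.02$, then
\begin{enumerate}
\item every good $k$ lies in $K$ and has $\|b_k-g_k\|\le0.021\|p_k\|$;
\item $\|p_k\|\le\|e_k\|\le1.001\|p_k\|$ for good $k$;
\item $\|A_ke_k\|\le(1+\omega_k)\|p_k\|$ for $k\in K$;
\item $\sum_{k\in K}\|A_ke_k\|^2\le1.03\,\Gamma^2$;
\item $\|B\|\le1.004\,\smax$.
\end{enumerate}
\end{lemma}

\subsection{Bounds on the gradient}
Because $P\xs_k=0$, we have $PUb_k=Pe_k$. Hence
\[
\langle\Grad,PU\rangle=\sum_{k\in K}\langle A_ke_k,A_kPe_k\rangle .
\]
For a good $k$,
\begin{align*}
\|(I-P)e_k\|&\le\|b_k-g_k\|+\|{\Us}^\top(I-UU^\top)\|\,\|p_k\|\\
&\le0.041\|p_k\| .
\end{align*}
By Lemma \ref{lem:min}, the corresponding summand equals
\begin{align*}
&\|A_ke_k\|^2-\langle A_ke_k,A_k(I-P)e_k\rangle\\
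&\qquad\ge(0.99^2-1.01^2\cdot0.041)\|p_k\|^2\ge0.93\|p_k\|^2 .
\end{align*}
For a bad $k\in K$, use $\|Pe_k\|=\|PUb_k\|\le2\alpha\delta$. The summand is then at most $2(1+\omega_k)^2\alpha^2\delta^2$ in absolute value. The bad indices contribute at most $\theta\alpha^2\delta^2$ to $\Gamma^2$. By \eqref{eq:basic},
\[
\langle\Grad,PU\rangle\ge\big(0.93(1-\beta^2)-2\beta^2\big)\Gamma^2\ge0.9\,\Gamma^2 .
\]

To bound the norm of the gradient, take any $n\times r$ matrix $\Delta$ with $\|\Delta\|_F=1$. Regularity, applied now to the range of $\Delta$, gives
\[
\sum_k\|A_k\Delta b_k\|^2\le1.01^2\|\Delta B\|_F^2+4\alpha^2\theta\le1.03\,\smax^2 .
\]
By Cauchy--Schwarz and part 4 of Lemma \ref{lem:min},
\[
\langle\Grad,\Delta\rangle=\sum_{k\in K}\langle A_ke_k,A_k\Delta b_k\rangle\le1.03\,\smax\Gamma .
\]
Lastly, the normal equations say that $U^\top A_k^\top A_ke_k=0$ for $k\in K$. This establishes the next lemma.

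\begin{lemma}\label{lem:grad}
If $\beta\le10^{-3}$ and $\delta\le0.02$, then
\begin{enumerate}
\item $\langle\Grad,PU\rangle\ge0.9\,\Gamma^2$;
\item $\|\Grad\|_F\le1.03\,\smax\Gamma$;
\item $U^\top\Grad=0$.
\end{enumerate}
\end{lemma}

\subsection{GD step}
Let $\widetilde U=U-\eta\,\Grad$, with QR decomposition $\widetilde U=U_{\mathrm{new}}R$. By part 3 of Lemma \ref{lem:grad},
\[
R^\top R=I+\eta^2\,\Grad^\top\Grad\succeq I,
\]
so $\|R^{-1}\|\le1$. With $\eta=0.4/\smax^2$, the other two parts give
\begin{align*}
\|PU_{\mathrm{new}}\|_F^2&\le\|PU-\eta P\,\Grad\|_F^2\\
&\le\delta^2-1.8\,\eta\Gamma^2+1.03^2\eta^2\smax^2\Gamma^2\\
&\le\delta^2-0.5\,\Gamma^2/\smax^2 .
\end{align*}
Since $\Gamma\ge\smin\delta$, we arrive at the following.

\begin{theorem}\label{thm:gd}
Let the design be $\theta$-regular with $\beta\le10^{-3}$. For every $\Xs\in\cX(\mu,\kappa)$ and every $U$ with $\SD_F(U,\Us)\le0.02$,
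\[
\SD_F^2(U_{\mathrm{new}},\Us)\le\big(1-0.5/\kappa^2\big)\,\SD_F^2(U,\Us).
\]
\end{theorem}

\section{Proof: Initialization}\label{sec:init}
\subsection{One spectral step}
Let $X=[x_1,\dots,x_q]$ be the estimate at the start of a round. It has rank at most $r$, and its columns have norm at most $\alpha$. Let $Z=[z_1,\dots,z_q]$, $U_0$ and $X_{\mathrm{new}}$ be the quantities computed in that round. Take $W$ to be the span of the columns of $X$, $\Us$ and $U_0$. Its dimension is at most $3r$.

If $k$ is good for $W$, then $\|y_k-A_kx_k\|\le2.02\alpha$, so there is no truncation. Thus
\[
P_Wz_k-\xs_k=P_W(A_k^\top A_k-I)(\xs_k-x_k),
\]
and by \eqref{eq:good} this has norm at most $0.0201\|x_k-\xs_k\|$. If $k$ is bad, then
\[
\|P_Wz_k-\xs_k\|\le2\alpha+3\alpha\|A_kP_W\|\le5\alpha(1+\omega_k(W)).
\]
Together, the two cases give
\begin{equation}\label{eq:Z}
\|P_WZ-\Xs\|_F\le0.0201\|X-\Xs\|_F+5\alpha\sqrt\theta .
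\end{equation}

\subsection{Obtaining the error bound}
The matrix $Z_r=U_0U_0^\top Z$ is a best rank-$r$ approximation of $Z$, so $\|Z-Z_r\|_F\le\|Z-\Xs\|_F$. The columns of both $Z_r$ and $\Xs$ lie in $W$. Squaring and subtracting $\|(I-P_W)Z\|_F^2$ therefore gives
\[
\|P_WZ-Z_r\|_F\le\|P_WZ-\Xs\|_F .
\]
Clipping does not increase the distance to $\xs_k$, because $\|\xs_k\|\le\alpha$. By the triangle inequality and \eqref{eq:Z},
\begin{align*}
\|X_{\mathrm{new}}-\Xs\|_F&\le2\|P_WZ-\Xs\|_F\\
&\le\tfrac1{20}\|X-\Xs\|_F+10\alpha\sqrt\theta .
\end{align*}
The starting error is at most $\sqrt r\smax$. After the last round, the columns of $X$ lie in the span of $U_0$, and so
\[
\smin\SD_F(U_0,\Us)\le\|(I-U_0U_0^\top)\Xs\|_F\le\|X-\Xs\|_F .
\]
Solving the recursion gives the result below.

\begin{theorem}\label{thm:init}
Let the design be $\theta$-regular. For every $\Xs\in\cX(\mu,\kappa)$, after $J$ rounds,
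\[
\|X-\Xs\|_F\le20^{-J}\sqrt r\,\smax+11\alpha\sqrt\theta .
\]
If $20^J\ge200\kappa\sqrt r$, then $\SD_F(U_0,\Us)\le0.005+11\beta$.
\end{theorem}

\section{Proof: Exact threshold}\label{sec:exact}
Let $\cP_N$ be the space of complex polynomials of degree less than $N$. Identify $x\in\mathbb C^n$ with $x(z)=\sum_jx_jz^j\in\cP_n$. The points $\zeta_{k,i}=\gamma^{(k-1)m+i}$, for $k\in[q]$ and $0\le i<m$, are distinct. The Fourier design reports $y_{k,i}=\xs_k(\zeta_{k,i})$. Write $\cU\subset\cP_n$ for the column space of $\Xs$.

\subsection{Results taken from \cite{gk,bcdz}}
\begin{lemma}[\cite{gk,bcdz}]\label{lem:wr}
Let $N\le mq$, and let $f_1,\dots,f_d$ be a basis of a subspace $V\subset\cP_N$.
\begin{enumerate}
\item The polynomial $\det[f_j(\gamma^iz)]_{0\le i<d,\,1\le j\le d}$ is nonzero.
\item Let $d\le\ell\le m$. There are at most $d(N-d)/(\ell-d+1)$ indices $k$ for which some nonzero $f\in V$ vanishes at $\zeta_{k,0},\dots,\zeta_{k,\ell-1}$.
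\end{enumerate}
\end{lemma}

\begin{fact}[\cite{bcdz,eh}]\label{fact:sch}
Let $d\le m<n$ and $\nu(m-d+1)\le d(n-d)$. Given $\nu$ subspaces of $\mathbb C^n$ of codimension at most $m$, some $d$-dimensional subspace contains a nonzero vector of each.
\end{fact}

Appendix \ref{app:alg} recalls the short proofs of both.

\subsection{Below the threshold}
Suppose that \eqref{eq:thr} fails, and take any complex design. By Fact \ref{fact:sch} with $d=r+1$, some subspace $W$ of dimension $r+1$ contains nonzero vectors $w_k\in\ker A_k$ for $k=1,\dots,\nu$. Choose two different hyperplanes $H^+,H^-$ of $W$, neither of which contains any $w_k$. Let $F=H^+\cap H^-$, which has dimension $r-1$.

For $k\le\nu$, write $w_k=x_k^+-x_k^-$ with $x_k^\pm\in H^\pm$. Neither term lies in $F$, since otherwise $w_k$ would lie in one of the hyperplanes. Complete both matrices with the same $\nu$ copies of a basis of $F$, followed by zeros. Then $X^\pm\in\cB(\nu)$, their column spaces are $H^\pm$, and their measurements agree. This proves part 1.

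\subsection{Interpolation step}
Fix an integer $s\ge r$, and let $D=\lfloor r(n-1)/(s+1-r)\rfloor$ and $N=n+D$. Polynomials $a_0,\dots,a_s\in\cP_{D+1}$ define a linear map $L:\cP_n\to\cP_N$ by
\[
(Lf)(z)=\sum_{j=0}^sa_j(z)f(\gamma^jz).
\]
The decoder finds $a_0,\dots,a_s$, not all zero, that solve the linear system
\begin{equation}\label{eq:sys}
\sum_{j=0}^sa_j(\zeta_{k,i})\,y_{k,i+j}=0,\quad k\in[q],\ 0\le i<m-s .
\end{equation}
It then computes $W=\ker L$. The system says that $L\xs_k$ vanishes at the first $m-s$ points of block $k$. Assume that
\begin{equation}\label{eq:cond}
\nu(m-s-r+1)>\frac{s+1}{s+1-r}\,(n-1).
\end{equation}
The right side is at least $N-1$. Hence $n\le N\le mq$, and also $r\le m-s$.

First, a nonzero solution exists. Requiring $L$ to vanish on $\cU$ imposes $r(n+D)$ linear equations on $(s+1)(D+1)$ unknowns. The surplus of unknowns is
\[
(s+1-r)(D+1)-r(n-1)>0 .
\]
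Every such $L$ satisfies \eqref{eq:sys}.

Second, every solution of \eqref{eq:sys} vanishes on $\cU$. Suppose instead that $V=L(\cU)$ has dimension $d$ with $1\le d\le r$. Each of the $\nu$ disjoint bases is mapped onto a spanning set of $V$. So at least $d\nu$ indices $k$ have $L\xs_k\ne0$. Lemma \ref{lem:wr} with $\ell=m-s$ gives
\[
d\nu\le\frac{d(N-d)}{m-s-d+1}\le\frac{d(N-1)}{m-s-r+1},
\]
which contradicts \eqref{eq:cond}.

Third, $\dim W\le s$. Otherwise take independent $f_1,\dots,f_{s+1}\in W$. Then $(a_0,\dots,a_s)$ is a nonzero left null vector of the square polynomial matrix $[f_j(\gamma^iz)]$. This contradicts part 1 of Lemma \ref{lem:wr}. In summary:

\begin{lemma}\label{lem:trap}
Let $\Xs\in\cB(\nu)$ and assume \eqref{eq:cond}. Then \eqref{eq:sys} has a nonzero solution, and every nonzero solution satisfies $\cU\subset\ker L$ and $\dim\ker L\le s$.
\end{lemma}

The choice $s=2r-1$ gives part 3 of Theorem \ref{thm:exact}.

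\subsection{Minimization step}
Now assume \eqref{eq:thr}, and take $s=r+1$. Since $m\le n-1$,
\[
\nu>(r+1)\frac{n-1-r}{m-r}\ge(r+1)\frac{n-1}m .
\]
Since $m\ge4(r+1)$, it follows that
\[
\nu(m-2r)>(r+1)(n-1)\Big(1-\frac{2r}m\Big)\ge\frac{r+2}2(n-1).
\]
This is \eqref{eq:cond}. Lemma \ref{lem:trap} thus provides $W\supset\cU$ of dimension at most $r+1$. Enlarge it, if necessary, to dimension $r+1$.

Whenever $A_k$ is injective on $W$, the decoder solves $A_kx=y_k$ over $x\in W$ and obtains $\xs_k$. By Lemma \ref{lem:wr} with $N=n$ and $\ell=m$, the number of other indices is at most
\[
\frac{(r+1)(n-r-1)}{m-r}<\nu .
\]
Hence one of the $\nu$ disjoint bases is recovered in full, and the recovered columns span $\cU$. The decoder then repeats this step with $\cU$ in place of $W$. By Lemma \ref{lem:wr}, at most $r(n-r)/(m-r+1)$ columns remain unrecovered. This proves part 2.

\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:main}
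The event of Lemma \ref{lem:gauss} does not involve $\Xs$. On this event,
\[
\beta^2=\theta/h\le C\rho+C\mu^2\kappa^2re^{-cm}\le C\rho+10^{-7},
\]
where the last step uses $m\ge C(r+\log(\mu\kappa))$. Theorem \ref{thm:init} now gives part 1.

Under the hypothesis of part 2, $\rho$ is small enough that $\beta\le10^{-3}$. Theorem \ref{thm:init} then gives $\SD_F(U_0,\Us)\le0.016$. By induction, Theorem \ref{thm:gd} applies at every iteration, and
\[
\SD_F(U_T,\Us)\le0.02\,e^{-T/(4\kappa^2)}\le0.02\,\epsilon .
\]
Apply Lemma \ref{lem:min} and \eqref{eq:basic} with $U=U_T$. Every good $k$ satisfies $\|\hat x_k-\xs_k\|\le1.001\|p_k\|\le\epsilon\|\xs_k\|$, and at most $\theta$ indices are bad. The time per iteration is dominated by forming the products $A_kU_t$. Each node sends only its part of the $n\times r$ gradient.

\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}
Let $d=\min(3r,n)$ and $a=0.005$. Since $\omega_k(W)$ increases with $W$, it suffices to treat $\dim W=d$. Define
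\begin{align*}
\Psi(W)&=\Big(\sum_k(\omega_k(W)-a/2)_+^2\Big)^{1/2},\\
\Phi&=\sup_{\dim W=d}\Big(\sum_k(\omega_k(W)-a)_+^2\Big)^{1/2}<\infty .
\end{align*}

Fix $W$. The standard bound on the extreme singular values of a Gaussian matrix \cite[Thm.~II.13]{ds} states that
\[
\Pr\big(\omega_k(W)>\sqrt{d/m}+u\big)\le2e^{-mu^2/2},\qquad u\ge0 .
\]
If $m\ge Cr$, then $\sqrt{d/m}\le a/4$. Therefore
\[
\mathbb E(\omega_k(W)-a/2)_+^2\le\int_0^\infty4ue^{-m(a/4+u)^2/2}\,du\le e^{-cm}.
\]
As a function of all entries of the design, $\Psi(W)$ is $1$-Lipschitz in the Euclidean norm. Gaussian concentration gives
\[
\Pr\big(\Psi(W)>\sqrt{qe^{-cm}}+u\big)\le e^{-mu^2/2}.
\]
The $n\times d$ matrices with orthonormal columns have an $(a/4)$-net in operator norm with at most $(1+8/a)^{nd}$ elements. Take $u=C\sqrt{nr/m}$ and a union bound. With probability at least $1-e^{-nr}$, the range $W_0$ of every element of the net satisfies
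\[
\Psi(W_0)\le\psi:=\sqrt{qe^{-cm}}+C\sqrt{nr/m}.
\]

Now let $W$ be arbitrary, with orthonormal basis matrix $Q$. Let $Q_0$ be a nearest element of the net, with range $W_0$. Let $W'$ be a $d$-dimensional subspace that contains the range of $Q-Q_0$. Then
\[
\omega_k(W)\le\omega_k(W_0)+\tfrac a4\big(1+\omega_k(W')\big).
\]
Because $\frac a4(1+a)\le\frac a2$, this implies
\[
(\omega_k(W)-a)_+\le(\omega_k(W_0)-\tfrac a2)_++\tfrac a4(\omega_k(W')-a)_+ .
\]
Take the Euclidean norm over $k$, and then the supremum over $W$. We get $\Phi\le\psi+\frac a4\Phi$, so $\Phi\le2\psi$. A bad $k$ has $\omega_k>2a$, and hence $1+\omega_k\le202(\omega_k-a)$. The design is therefore regular with parameter $(404\psi)^2\le C(nr/m+qe^{-cm})$.

\section{Proofs of Lemma \ref{lem:wr} and Fact \ref{fact:sch}}\label{app:alg}
For the lemma, a change of basis multiplies the determinant by a nonzero constant. So we may assume that the $f_j$ have distinct degrees. Expand each $f_j$ into monomials. Exponents $n_1,\dots,n_d<N$ contribute a multiple of $z^{n_1+\dots+n_d}\det[\gamma^{in_j}]$. Since $N\le mq$, this Vandermonde determinant is nonzero exactly when the $n_j$ are distinct. The term formed from the leading monomials cannot cancel, which proves part 1.

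All powers of $z$ that occur lie between $\binom d2$ and $\binom d2+d(N-d)$. So the determinant has at most $d(N-d)$ nonzero roots. Each index $k$ counted in part 2 supplies the roots $\zeta_{k,0},\dots,\zeta_{k,\ell-d}$, which proves part 2.

For the fact, shrink the given subspaces to codimension $m$. In the Grassmannian of $d$-planes in $\mathbb C^n$, those that meet one of them nontrivially form a special Schubert variety, of codimension $b=m-d+1\le n-d$. Fill the $d\times(n-d)$ rectangle row by row, $b$ boxes at a time. No step adds two boxes to one column, and $\nu$ steps fit because $\nu b\le d(n-d)$. By Pieri's rule \cite[Ch.~4]{eh}, the $\nu$-th power of the class of this variety is nonzero. Hence the $\nu$ varieties have a common point.

\end{document}
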